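# A Short Proof that Large-Margin Kernels Give Low-Dimensional Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Vempala showed that a kernel under which the data has margin $\gamma$ can be replaced by $O(\frac1{\gamma^2}\log\frac1{\varepsilon\delta})$ explicit features. The features are computed from black-box calls to the kernel and $O(\frac1\varepsilon[\frac1{\gamma^2}+\log\frac1\delta])$ unlabeled examples. With probability at least $1-\delta$, they admit a linear separator with error at most $\varepsilon$ at margin $\gamma/4$. We give a short, self-contained proof of this theorem, for the same mapping and for both Gaussian and random-sign projections. Each of the two stages of the mapping is analyzed by a single exponential moment. The proof uses neither the Johnson–Lindenstrauss lemma nor a generalization bound, and the only tail inequality it quotes is Markov's.

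## 1 Introduction

A kernel lets a learning algorithm work in a space too large to write down. When the data has a large margin there, a small explicit space will do almost as well. Balcan, Blum and Vempala [4] construct one in two stages (see also [5, 6]). They project onto the span of a random unlabeled sample, and then multiply by a random matrix with Gaussian or $\pm1$ entries. Their main theorem [4, Theorem 3] says that, with high probability, data with margin $\gamma$ is mapped to data with error at most $\varepsilon$ at margin $\gamma/4$.

The simplest earlier proof known to us is the direct one in [4]. For the first stage, it classifies the part of the target outside the current span as large or small, and follows that part through a Gram–Schmidt update. It then counts the possible improvements and applies a Chernoff bound to these adaptive trials. For the second stage, it imports the two-sided Johnson–Lindenstrauss estimate of [3], applies it to three vectors, and passes from the three distorted lengths to an angle. Shi et al. [11] carry out that last calculation in detail for Gaussian matrices.

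We replace these steps with two observations.

1. The least error attainable in the current span can only decrease as the span grows. It can therefore be put *inside* the potential, next to the distance from the target. One inequality then controls its whole distribution, with no large/small distinction, counting or stopping time.
2. Since $2|p||q|\le |p|^2+|q|^2$, a random matrix can destroy the margin of a point only if one sum of independent terms with positive mean is nonpositive. We never need to show that a length or a distance is preserved.

Several ingredients are borrowed. The mapping, the use of distance to the span as a measure of progress, and the final averaging step are from [4]. We certify progress by a relaxation, or Perceptron, step [2]. Supermartingale arguments that turn mistake bounds into error bounds go back to Littlestone [10]; a different route to optimal margin bounds is stable compression [8]. In the second stage, clearing a denominator before taking exponential moments is a device of Dasgupta and Gupta [7]. The comparison of signs with Gaussians is as in Achlioptas [1], and the series estimate is the one behind Bernstein's inequality. The closest one-sided bound we know is that of Kabán and Durrant [9], which controls the sign of a projected inner product rather than a positive margin. Our contribution is the shorter argument that the two observations make possible.

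**Outline of results:** Section 2 fixes notation. Section 3 analyzes the projection onto the sample. Section 4 analyzes the random matrix and proves the main theorem (Theorem 2) with explicit constants. Section 5 records two extensions.

## 2 Notation and Definitions

Let $P$ be a distribution on labeled examples $(x,\ell)\in X\times\{-1,1\}$, and let $D$ be its marginal on $X$. Let $K(x,x')=\phi(x)\cdot\phi(x')$ be a kernel, with $\phi(x)\neq0$ almost surely. Throughout, $\varepsilon,\delta,\gamma\in(0,1)$.

For a mapping $G$ from $X$ to a Euclidean space, $G(P)$ denotes the distribution of $(G(x),\ell)$. A nonzero vector $h$ has *error at most $\varepsilon$ at margin $\gamma$* on $G(P)$ if
$$\Pr_{(x,\ell)\sim P}\left[\frac{\ell\,(h\cdot G(x))}{|h|\,|G(x)|}<\gamma\right]\le\varepsilon,$$
where a point with $G(x)=0$ counts as an error. We say that *$P$ has margin $\gamma$ in the $\phi$-space* if some unit vector $w$ has error $0$ at margin $\gamma$ on $\phi(P)$. Writing $z=\ell\phi(x)/|\phi(x)|$, this means that almost surely
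$$|w|=|z|=1\qquad\text{and}\qquad w\cdot z\ge\gamma. \tag{1}$$

For a finite-dimensional subspace $V$ of the $\phi$-space, let $\operatorname{proj}(y,V)$ be the orthogonal projection of $y$ onto $V$, and let $\operatorname{dist}(y,V)$ be the distance from $y$ to $V$. Define
$$\operatorname{err}(V)=\inf_{v\in V,\ |v|\le1}\ \Pr_z\,[\,v\cdot z\le\gamma/2\,].$$
Neither $\operatorname{err}(V)$ nor $\operatorname{dist}(w,V)$ increases when $V$ is enlarged. (The infimum can be taken over rational combinations of a spanning set, so it is a measurable function of that set.)

## 3 A mapping from the sample

We first show that the span of a random sample is very likely to contain a good separator.

**Lemma 1.** *Assume (1). Let $z_1,z_2,\dots$ be independent copies of $z$, and let $V_t=\operatorname{span}(z_1,\dots,z_t)$. Then for every $n$,*
$$\mathbf E\,\exp\!\Big(\frac n2\operatorname{err}(V_n)\Big)\le\exp(4/\gamma^2).$$

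*Proof.* Put
$$\Psi_t=\frac t2\operatorname{err}(V_t)+\frac4{\gamma^2}\operatorname{dist}(w,V_t)^2 .$$
Since $\Psi_0=4/\gamma^2$, it suffices to show that $\mathbf E\,e^{\Psi_{t+1}}\le\mathbf E\,e^{\Psi_t}$.

Condition on $z_1,\dots,z_t$, and let $p=\operatorname{err}(V_t)$ and $v=\operatorname{proj}(w,V_t)$. Let $I$ be the indicator of the event $v\cdot z_{t+1}\le\gamma/2$. This event has probability at least $p$, because $|v|\le1$. When it occurs, $(w-v)\cdot z_{t+1}\ge\gamma/2$ by (1), and so
$$\operatorname{dist}(w,V_{t+1})^2\le\Big|w-v-\frac\gamma2z_{t+1}\Big|^2\le|w-v|^2-\frac{\gamma^2}4 .$$
Together with the monotonicity of $\operatorname{err}$ and $\operatorname{dist}$, this gives $\Psi_{t+1}\le\Psi_t+p/2-I$. The claim follows, since $\mathbf E\,e^{-I}\le1-(1-1/e)p\le e^{-p/2}$. ∎

We now recall the first mapping of [4]. Draw $x_1,\dots,x_n$ independently from $D$. Compute a Cholesky factorization $(K(x_i,x_j))_{i,j}=U^{\mathsf T}U$, and let $u_1,\dots,u_n\in\mathbb R^n$ be the columns of $U$. Define $F_1(x)$ to be the vector in $\operatorname{span}(u_1,\dots,u_n)$ that satisfies
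$$u_i\cdot F_1(x)=K(x_i,x)\qquad(i=1,\dots,n).$$
No labels are needed to compute it.

Signs and lengths do not affect a span, so the $\phi(x_i)$ span the space $V_n$ of Lemma 1. They have the same inner products as the $u_i$, so $\phi(x_i)\mapsto u_i$ extends to a linear isometry $J$ on $V_n$. Put $Ty=J\operatorname{proj}(y,V_n)$. For every $y$ in the $\phi$-space and every $v\in V_n$,
$$|Ty|\le|y|\qquad\text{and}\qquad Tv\cdot Ty=v\cdot y. \tag{2}$$
Taking $v=\phi(x_i)$ shows that $T\phi(x)$ solves the equations above. They have at most one solution in the span of the $u_i$, so $F_1(x)=T\phi(x)$.

**Theorem 1.** *Suppose that $P$ has margin $\gamma$ in the $\phi$-space and that $n\ge\frac2\varepsilon\big[\frac4{\gamma^2}+\ln\frac1\delta\big]$. With probability at least $1-\delta$, there is a vector $u\in\mathbb R^n$ such that*
$$|u|\le1\qquad\text{and}\qquad\Pr_z\,[\,u\cdot Tz\le\gamma/2\,]<\varepsilon .$$
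*In particular, $u$ has error at most $\varepsilon$ at margin $\gamma/2$ on $F_1(P)$.*

*Proof.* By Lemma 1 and Markov's inequality,
$$\Pr[\operatorname{err}(V_n)\ge\varepsilon]\le e^{4/\gamma^2-n\varepsilon/2}\le\delta.$$
If $\operatorname{err}(V_n)<\varepsilon$, choose $v\in V_n$ witnessing this, set $u=Tv$, and apply (2). The last assertion holds because $|u||Tz|\le1$ and $\ell F_1(x)=|\phi(x)|\,Tz$. ∎

## 4 A mapping to low dimension

Let $A$ be a $d\times n$ matrix, independent of the sample. Its entries are independent and are either all standard Gaussian or all uniform on $\{-1,1\}$. The full mapping of [4] is
$$F(x)=\frac1{\sqrt d}\,AF_1(x).$$
We need only the following one-sided property of $A$.

**Lemma 2.** *If $u,y\in\mathbb R^n$ satisfy $|u|,|y|\le1$ and $u\cdot y\ge\gamma/2$, then*
$$\Pr_A\Big[Au\cdot Ay\le\frac\gamma4|Au|\,|Ay|\Big]\le e^{-d\gamma^2/400}.$$

*Proof.* For a row $a$ of $A$, put $\xi=a\cdot u$, $\eta=a\cdot y$ and
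$$Q=\xi\eta-\frac\gamma8(\xi^2+\eta^2).$$
The rows give independent copies $Q_1,\dots,Q_d$ of $Q$. Since $2|Au||Ay|\le|Au|^2+|Ay|^2$, the event in the lemma implies $\sum_jQ_j\le0$. On the other hand,
$$\mathbf EQ=u\cdot y-\frac\gamma8(|u|^2+|y|^2)\ge\frac\gamma4 .$$

For $k\ge1$, both $\mathbf E\xi^{2k}$ and $\mathbf E\eta^{2k}$ are at most $1\cdot3\cdots(2k-1)\le2^{k-1}k!$. For Gaussian entries, this follows from the formula for normal moments. For signs, expand the power. Only monomials whose exponents are all even contribute. Their coefficients are nonnegative, and their expectations can only increase when the signs are replaced by Gaussians.

Since $|Q|\le\frac54\cdot\frac{\xi^2+\eta^2}2$, convexity now gives $\mathbf E|Q|^k\le\frac12(5/2)^k\,k!$. Expanding the exponential,
$$\mathbf E\,e^{-\gamma Q/50}\le1-\frac{\gamma^2}{200}+\frac12\sum_{k\ge2}\Big(\frac\gamma{20}\Big)^k\le1-\frac{\gamma^2}{400}.$$
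By Markov's inequality and independence, $\Pr[\sum_jQ_j\le0]\le(1-\gamma^2/400)^d\le e^{-d\gamma^2/400}$. ∎

Averaging over the data now gives the main theorem.

**Theorem 2** ([4, Theorem 3], with explicit constants). *Suppose that $P$ has margin $\gamma$ in the $\phi$-space, and let*
$$n\ge\frac4\varepsilon\Big[\frac4{\gamma^2}+\ln\frac2\delta\Big],\qquad d\ge\frac{400}{\gamma^2}\ln\frac4{\varepsilon\delta}.$$
*With probability at least $1-\delta$ over the $n$ unlabeled examples and the matrix $A$, some vector in $\mathbb R^d$ has error at most $\varepsilon$ at margin $\gamma/4$ on $F(P)$.*

*Proof.* By Theorem 1, with probability at least $1-\delta/2$ the sample admits a vector $u$ with $|u|\le1$ and $\Pr_z[u\cdot Tz\le\gamma/2]<\varepsilon/2$. Fix such a sample and such a $u$, and set
$$q(A)=\Pr_z\Big[\,u\cdot Tz>\frac\gamma2\ \text{ and }\ Au\cdot ATz\le\frac\gamma4|Au|\,|ATz|\,\Big].$$
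Applying Lemma 2 with $y=Tz$ and averaging over $z$ gives $\mathbf E\,q(A)\le\varepsilon\delta/4$. By Markov's inequality, $q(A)\le\varepsilon/2$ with probability at least $1-\delta/2$. For such an $A$,
$$\Pr_z\Big[Au\cdot ATz>\frac\gamma4|Au|\,|ATz|\Big]\ge1-\varepsilon .$$
The strict inequality inside the brackets forces both vectors to be nonzero. Since $\ell F(x)$ is a positive multiple of $ATz$, the vector $Au$ is the required separator. ∎

Constructing $F$ takes $O(n^2)$ kernel calls, and evaluating it at a point takes $n$ more. The remaining work is linear algebra of size polynomial in $n$ and $d$. As in [4], the cost has no further dependence on the dimension of the $\phi$-space.

## 5 Discussion

Both proofs use less than their hypotheses provide. Suppose first that $w$ has error $\alpha$ at margin $\gamma$, a relaxation also considered in [4]. Intersect the event defining $\operatorname{err}(V)$ with $\{w\cdot z\ge\gamma\}$, and the event defining $I$ with $\{w\cdot z_{t+1}\ge\gamma\}$. The proof of Lemma 1 is then unchanged, and Theorems 1 and 2 hold with error $\alpha+\varepsilon$ for the same $n$ and $d$.

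Second, Lemma 2 uses only that the entries of $A$ are independent copies of a symmetric variable of variance $1$ whose even moments are at most those of a standard Gaussian. Theorem 2 therefore holds, with the same constants, for every such matrix.

The construction still needs unlabeled examples. A separate argument in [4, Section 5], which we have not revisited, shows that access to $D$ cannot be dispensed with for an arbitrary black-box kernel.

## References

1. D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences* 66(4):671–687, 2003.
2. S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6:382–392, 1954.
3. R. I. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *FOCS*, 1999.
4. M.-F. Balcan, A. Blum and S. Vempala. On kernels, margins, and low-dimensional mappings. *ALT*, 2004.
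5. M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning* 65:79–94, 2006.
6. A. Blum. Random projection, margins, kernels, and feature-selection. In *Subspace, Latent Structure and Feature Selection*, pages 52–68. Springer, 2006.
7. S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22(1):60–65, 2003.
8. S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021. arXiv:2011.04586.
9. A. Kabán and R. J. Durrant. Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782, 2017.
10. N. Littlestone. From on-line to batch learning. *COLT*, 1989.
11. Q. Shi, C. Shen, R. Hill and A. van den Hengel. Is margin preserved after random projection? *ICML*, 2012. arXiv:1206.4651.
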